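# The Optimal Approximation Ratio for Influence Maximization with Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization with priority (IMP) asks for $k$ seeds of maximum expected spread that activate, in expectation, at least $T\le k$ nodes of a priority set $P$. The state-of-the-art algorithm SAR has a data-dependent approximation ratio, whose worst case tends to $1-e^{-(1-T/k)}$ for large $k$. In this paper, we determine the best ratio achievable in polynomial time for large budgets under the independent cascade model. Let $\tau=T/k$ and $\mu=T/|P|$, and let $t^*$ solve

$$t+\frac{\tau}{\mu}\Big(1-(1-\mu)^{e^{-t}}\Big)=1 .$$

We propose an algorithm BAC that violates neither the budget nor the threshold and has ratio $1-e^{-t^*}-\epsilon$ whenever $k\ge \mathrm{poly}(1/\epsilon)$. This strictly improves on the worst case of SAR for all $\tau,\mu\in(0,1)$, and the factor of improvement is unbounded: for $\mu\to0$ and $\tau$ near 1, the ratio rises from about $1-\tau$ to about $\sqrt{2(1-\tau)}$. We then prove that, for all rational $\tau\in(0,1]$ and $\mu\in(0,1)$, no larger constant is achievable unless NP = RP. We also determine the optimal ratio for general triggering models, which is strictly smaller when $\tau,\mu<1$.

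## 1 Introduction

In the influence maximization (IM) problem [11], one chooses $k$ seeds in a social network so that the cascade they start is as large as possible. A campaign often also has an obligation toward a particular audience. To model this, Pham et al. [14] introduced *influence maximization with priority* (IMP), where the seeds must activate at least $T$ nodes of a given set $P$ in expectation. It is assumed that $k\ge T$, so seeding priority nodes directly is always feasible.

The best known algorithm for IMP is SAR, due to Wang et al. [20]. It computes a greedy IM solution and then exchanges seeds until the threshold is met. Their main theorem gives the ratio $1-(1-1/k)^{k_1^b}-\epsilon$, where $k_1^b$ counts the greedy seeds that survive. However, $k_1^b$ can be as small as $k-T$, while the hardness bound in [20] is the $1-1/e$ inherited from IM. Multi-objective submodular maximization [6, 18] does not close this gap, because it guarantees only about $(1-1/e)T$ activated priority nodes.

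We close the gap with a two-stage framework called Balance-And-Complete (BAC). The balance stage selects seeds that increase the total spread and also make the threshold cheaper to reach. The complete stage directly seeds the priority nodes that are least likely to be activated.

The difficulty is that the cost of the second stage depends on the whole distribution of activation probabilities over $P$, and not only on its mean. We control this distribution through a family of truncated logarithmic potentials. They are submodular under the independent cascade (IC) model, by a percolation inequality of van den Berg, Häggström and Kahn [2]. We show that approximating all of them simultaneously gives a sharp bound on the completion cost.

Our contributions are as follows.

- We propose BAC, which returns a feasible solution with ratio arbitrarily close to $\alpha^*=1-e^{-t^*}$ for large $k$. If one extra seed is allowed, this ratio holds for every $k$. (Section 3)
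- We prove that $\alpha^*$ is optimal for $\mu<1$ unless NP = RP. In particular, IMP has no constant-factor approximation when $T=k$. We also obtain matching bounds for triggering models. (Section 4)
- We compare the resulting ratios numerically. (Section 5)

All proofs are given in Appendix A.

## 2 Preliminaries

This section defines the problem and the target ratio, and then examines the existing algorithms.

### 2.1 Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ nodes and a probability on every edge. We write $x^+=\max\{x,0\}$ and $S+u=S\cup\{u\}$.

**Diffusion model.** Under the IC model, each edge is independently live with its probability. A seed set $S$ activates the nodes reachable from it along live edges, including $S$ itself [11]. An outcome of all the edges is a *realization*. Let $q_v(S)$ be the probability that $v$ is **not** activated, and put

$$f(S)=\sum_{v\in V}(1-q_v(S)),\qquad g(S)=\sum_{v\in P}(1-q_v(S)).$$

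Both functions are monotone and submodular [11].

**Problem statement.** We are given $G$, a set $P\subseteq V$ of size $N$, a budget $k\le n$ and a threshold $0<T\le\min\{k,N\}$. A set $S$ is *feasible* if $|S|\le k$ and $g(S)\ge T$. Let $S^o$ be a feasible set maximizing $f$, and let $\mathrm{OPT}=f(S^o)$. Any feasible set can be padded to size $k$, so $\mathrm{OPT}\ge k$. Write

$$\tau=T/k,\qquad \mu=T/N,\qquad \rho=1-\mu .$$

The threshold condition is then $\sum_{v\in P}q_v(S)\le N\rho$.

**The target ratio.** For $t\ge0$, define

$$b(t)=\frac{\tau}{\mu}\Big(1-\rho^{\,e^{-t}}\Big).\tag{1}$$

We will show that after about $tk$ well-chosen seeds, about $b(t)k$ more suffice to meet the threshold.

**Lemma 2.1.** *The function $t+b(t)$ is strictly increasing on $[0,\infty)$ and equals 1 at a unique $t^*\in[1-\tau,1)$. Moreover, for $0<\epsilon<1$:*

1. *if $\tau<1$ and $\mu<1$, then $t^*>1-\tau$;*
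2. *if $t=t^*-\epsilon\ge0$, then $t+b(t)\le1-\epsilon^2/4$;*
3. *if $\rho<\epsilon^3$, then $t^*\le1-\tau+\epsilon$.*

We set $\alpha^*=\alpha^*(\tau,\mu)=1-e^{-t^*}$.

### 2.2 Existing Solutions Revisited

**The state-of-the-art approaches.** IGS [14] runs the greedy algorithm on $g$ until the threshold holds, and spends the rest of the budget greedily on $f$. SAR [20] first picks $k$ seeds greedily for $f$. It then replaces them, last first, by greedy picks for $g$ until the threshold holds. Theorem 3.2 of [20] states that, with high probability, the output is feasible and satisfies

$$f(S)\ge\big(1-(1-1/k)^{k_1^b}-\epsilon\big)\mathrm{OPT}.\tag{2}$$

**Limitations.** Both algorithms choose each seed for one purpose only, so they can miss seeds that serve both purposes. The resulting loss is not an artifact of the analysis.

**Lemma 2.2.** *For all integers $k\ge2$ and $1\le T\le\min\{k,N\}$ and every $\omega>0$, there is an instance with the following property. With exact influence values and unfavorable tie-breaking, SAR has $k_1^b=k-T$, and both SAR and IGS return spread at most $(1-(1-1/k)^{k-T}+\omega)\mathrm{OPT}$.*

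## 3 Balance-And-Complete Approach

Section 3.1 outlines BAC, Sections 3.2 and 3.3 describe its two stages, and Section 3.4 states its guarantees.

### 3.1 Framework Overview

Given $\epsilon,\delta\in(0,1/2]$, we use the parameters

$$\zeta=\frac{\epsilon^2}{100},\quad r=1+\Big\lceil\frac{3\ln(1/\epsilon)}{\zeta}\Big\rceil,\quad \eta=\frac{\zeta^2}{8r},\quad \nu=\frac{\eta}{3k},\quad \xi=\frac{\epsilon^4\nu}{n},\quad k_0=\Big\lceil\frac{56r^2}{\epsilon^2\zeta^2}\Big\rceil,$$

and write $\beta_j=(1-1/k)^j$. As is customary, we treat real arithmetic, including the computation of $t^*$, as exact.

BAC draws $\lceil (n+\ln(2n/\delta))/(2\xi^2)\rceil$ independent realizations once. Let $\hat q_v(S)$ be the fraction of them in which $S$ does not reach $v$. A hat on any other function means that $\hat q$ replaces $q$ in its definition. The objectives $F_0,\dots,F_{r-1}$ are defined in Section 3.2; $F_0$ depends on a guess $W$ for OPT.

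---
**Algorithm 1: Balance-And-Complete**

1. Draw the realizations.
2. If $t^*\le1-\tau+\epsilon$, return any $\lceil T\rceil$ priority nodes together with the first $k-\lceil T\rceil$ picks of the greedy algorithm for $\hat f$.
3. Set $t=t^*-\epsilon$, $\alpha=1-e^{-t}$ and $J=\lceil(t+12\zeta)k\rceil$.
4. *(Balance stage.)* For $W=n,n-1,\dots,1$, compute $S$ by Algorithm 2. Stop as soon as $\min_i\hat F_i(S)\ge1-\beta_J-2\zeta$.
5. *(Complete stage.)* Set $M=\lfloor N\rho^{1-\alpha}\rfloor$. Let $Q$ consist of the $(M-1)^+$ priority nodes with the smallest $\hat q_v(S)$.
6. Return $S\cup(P\setminus Q)$.

---

### 3.2 Balance Stage

By Lemma 2.1(3), this stage is reached only when $\rho\ge\epsilon^3$. Put $L=\ln(1/\rho)$. For $\lambda\in[0,L]$, define

$$\varphi_\lambda(q)=\int_q^1\min\{1/x,\,e^\lambda\}\,dx,\qquad H_\lambda(S)=\frac1N\sum_{v\in P}\varphi_\lambda(q_v(S)),\qquad U_\lambda=\lambda+1-\rho e^\lambda .$$

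Thus $\varphi_\lambda(q)=\ln(1/q)$ for $q\ge e^{-\lambda}$, and $\varphi_\lambda(q)=\lambda+1-e^\lambda q$ for $q\le e^{-\lambda}$. The logarithmic part rewards progress on nodes that are already likely to be activated. The linear part turns the threshold condition into a known target value.

**Lemma 3.1.** *Each $H_\lambda$ is monotone and submodular, with $H_\lambda(\emptyset)=0$. Every feasible set $O$ satisfies $H_\lambda(O)\ge U_\lambda\ge\mu$.*

With $\lambda_i=iL/(r-1)$, our objectives are

$$F_0=\min\{1,f/W\},\qquad F_i=\min\{1,H_{\lambda_i}/U_{\lambda_i}\}\quad(1\le i<r).$$

Truncation preserves monotonicity and submodularity. Algorithm 2 advances all the objectives at the greedy rate, by weighting each according to how far it lags behind schedule.

---
**Algorithm 2: BalancedGreedy**

1. Set $S=\emptyset$ and $j=0$.
2. While $j<J$:
   - Put $\hat\Delta_i(u)=\hat F_i(S+u)-\hat F_i(S)$ and $\hat w_i=(1-\hat F_i(S)-\beta_j)^+$.
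   - *Long step:* if $\hat\Delta_i(u)>2\eta$ for some $i$ and $u$, add $u$ to $S$.
   - *Regular step:* otherwise, add a node $u\in V$ maximizing $\sum_i\hat w_i\hat\Delta_i(u)$, and increase $j$ by one.
3. Return $S$.

---

**Lemma 3.2.** *Let $F_0,\dots,F_{r-1}:2^V\to[0,1]$ be monotone submodular functions vanishing on $\emptyset$. Let $\hat F_i:2^V\to[0,1]$ be monotone with $|\hat F_i-F_i|\le\nu$, and suppose $J\le k$ and $k\ge1/\eta$. Then Algorithm 2 takes at most $J+4r^2/\zeta^2$ steps. If some set of at most $k$ nodes has value 1 under every $F_i$, then the output satisfies $F_i(S)\ge1-\beta_J-\zeta$ for all $i$.*

Guarantees of this kind are known in multi-objective maximization [1, 6, 18]. The separate treatment of large marginals follows Udwani [18], and the quadratic potential in our proof follows Blackwell [4]. We include the proof because we need a partial budget and inexact values.

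### 3.3 Complete Stage

Seeding a priority node reduces its failure probability to zero. The question is therefore how many priority nodes can stay unseeded while their failure probabilities sum to at most $N\rho$. The next lemma answers this and is the core of the analysis.

**Lemma 3.3.** *Let $\alpha,\rho\in(0,1)$, and suppose $H_\lambda(S)\ge\alpha U_\lambda$ for every $\lambda\in[0,L]$. Then the $\lfloor N\rho^{1-\alpha}\rfloor$ smallest of the values $q_v(S)$, $v\in P$, sum to at most $N\rho$.*

Algorithm 1 seeds one more node than this lemma requires, which absorbs the sampling error.

### 3.4 Theoretical Analysis

The three lemmas yield our main theorem.

**Theorem 3.4.** *Let $\epsilon,\delta\in(0,1/2]$ and $k\ge k_0$, where $k_0=O(\epsilon^{-10}\ln^2(1/\epsilon))$. BAC runs in time polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, its output $S'$ satisfies*

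$$|S'|\le k,\qquad g(S')\ge T,\qquad f(S')\ge\big(\alpha^*(\tau,\mu)-2\epsilon\big)\mathrm{OPT}.$$

The bound $k_0$ does not depend on $G$, $\tau$ or $\mu$. By Lemmas 2.1(1) and 2.2, the limiting ratio strictly exceeds the worst case of SAR whenever $\tau,\mu<1$. On favorable instances Eq. (2) can exceed $\alpha^*$; running both algorithms and keeping the output with larger $\hat f$ retains both guarantees, up to sampling error.

Small budgets can be handled at the price of a single seed.

**Theorem 3.5.** *For fixed $\epsilon$ and every $k\ge1$, the guarantees of Theorem 3.4 on $g$ and $f$ can be obtained in polynomial time with at most $k+1$ seeds.*

## 4 Optimality of the Approximation Ratio

We first prove the matching hardness result for the IC model. We then show how the answer changes for more general diffusions.

### 4.1 The Independent Cascade Model

Below, an algorithm *achieves ratio $c$* if, with probability at least $2/3$, it returns a feasible set of spread at least $c\cdot\mathrm{OPT}$.

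**Theorem 4.1.** *Fix rationals $\tau\in(0,1]$ and $\mu\in(0,1)$, a real $\epsilon>0$ and an integer $k_1$. Unless NP = RP, no randomized polynomial-time algorithm achieves ratio $\alpha^*(\tau,\mu)+\epsilon$ on all instances with $T/k=\tau$, $T/N=\mu$ and $k\ge k_1$. This holds even on acyclic graphs with three layers.*

Since $\alpha^*(1,\mu)=0$, no positive constant ratio is achievable when $T=k$. By Lemma 2.1(3), $\alpha^*$ tends to $1-e^{-(1-\tau)}$ as $\mu\to1$. Hence any improvement on the worst case of SAR has to depend on more than $\tau$. We make no hardness claim at the endpoint $T=|P|$.

The assumption on $k$ in Theorem 3.4 cannot simply be removed, because exact feasibility is hard to test. Note that $\alpha^*\ge1-e^{-1/2}$ on the following instances.

**Lemma 4.2.** *If a randomized polynomial-time algorithm achieves a constant ratio $c>0$ on instances with $k=N=1$ and $T\le1/2$, then every #P function is computable in randomized polynomial time.*

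### 4.2 General Triggering Models

In a triggering model [11], each node independently draws a set of live incoming edges from a distribution of its own, which we assume can be sampled efficiently. The IC and linear threshold models are special cases, and $f$ and $g$ remain monotone and submodular. Define

$$\tilde b(t)=\frac{\tau e^{-t}}{\rho+\mu e^{-t}} .$$

Let $\tilde t$ solve $t+\tilde b(t)=1$, and put $\tilde\alpha=1-e^{-\tilde t}$.

**Theorem 4.3.** *Over the class of triggering models, Theorems 3.4 and 4.1 hold with $\tilde\alpha$ in place of $\alpha^*$, the former for a variant of BAC. For $\tau,\mu\in(0,1)$,*

$$1-e^{-(1-\tau)}<\tilde\alpha<\alpha^* .$$

Thus the linear threshold model also admits a ratio above $1-e^{-(1-\tau)}$, although we do not claim that $\tilde\alpha$ is optimal for it. The theorem also shows that $\alpha^*$ cannot be reached through the submodularity of $f$ and $g$ alone.

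## 5 Numerical Comparison

Table 1 evaluates the worst-case ratios in the limit of large $k$. As $\mu\to0$, the equation for $t^*$ becomes $(1-t)e^t=\tau$. Since $(1-t)e^t=1-t^2/2+O(t^3)$, the limiting ratio is asymptotic to $\sqrt{2(1-\tau)}$ as $\tau\to1$. The ratio of SAR is asymptotic to $1-\tau$.

**Table 1: Worst-case approximation ratios**

| | $\tau=0.5$ | $\tau=0.9$ | $\tau=0.99$ |
|---|---|---|---|
| SAR, any $\mu$ | 0.393 | 0.095 | 0.010 |
| $\tilde\alpha$, $\mu=0.5$ | 0.483 | 0.166 | 0.020 |
| $\alpha^*$, $\mu=0.5$ | 0.509 | 0.220 | 0.031 |
| $\alpha^*$, $\mu=0.1$ | 0.532 | 0.306 | 0.094 |
| $\alpha^*$, $\mu\to0$ | 0.536 | 0.324 | 0.126 |

These are values of the formulas, not experimental measurements. We have not optimized $k_0$ or the running time, and we do not claim that BAC is as fast as SAR.

## 6 Related Work

**Influence maximization.** Kempe et al. [11] obtained the ratio $1-1/e-\epsilon$ for IM from the greedy algorithm [12], and Borgs et al. [5] made it scalable through reverse sampling. IMP was introduced in [14] and developed in [20], the work closest to ours. The latter also studies an adaptive version, which we do not address. Gershtein et al. [8] and Tsang et al. [17] study IM with requirements on the influence received by groups.

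**Several submodular objectives.** Chekuri et al. [6] approximate a constant number of monotone submodular targets simultaneously within $1-1/e-\epsilon$. Later work allows more objectives or runs faster [16–18], or handles costs [1]. Ohsaka and Matsuoka [13] maximize one submodular function while approximately maximizing another. These guarantees relax the covering requirement, whereas ours meets it exactly.

**Correlation inequalities.** The log-supermodularity of $q_v$ is not new. It was proved for undirected percolation by van den Berg and Kahn [3], and for directed percolation in [2]. Our contribution is the family $H_\lambda$, its link to the completion cost, and the resulting tight bounds.

## 7 Conclusion

For large budgets and $T<|P|$, the optimal polynomial-time ratio for IMP is $\alpha^*(\tau,\mu)$ under the IC model and $\tilde\alpha(\tau,\mu)$ over triggering models, unless NP = RP. It remains open to attain these ratios in nearly linear time, and to find the optimal ratio in the adaptive setting.

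# A Appendix

## A.1 Known Results

**Fact A.1** ([2, Theorem 3.1 and Eq. (17)]). *Under the IC model, for all $v\in V$ and $A,B\subseteq V$,*

$$q_v(A)\,q_v(B)\le q_v(A\cup B)\,q_v(A\cap B).$$

The cited result concerns the events that a vertex reaches no node of a given set, so we apply it to the reversed graph. It assumes $v\notin A\cup B$; otherwise the left side is zero.

**Fact A.2** ([12]). *For a nonnegative monotone submodular function $F$, the first $j$ greedy picks have value at least $(1-e^{-j/k})\max_{|O|\le k}F(O)$.*

**Fact A.3** ([7, proof of Theorem 5.3]). *For every $\kappa>0$, given a set system and an integer $K$, it is NP-hard to distinguish between the following cases. YES: some $K$ sets cover the universe. NO: any $K$ sets cover at most a $1-1/e+\kappa$ fraction of it.*

**Fact A.4** ([19]; see also [15]). *In a directed graph whose edges are independently live with probability $1/2$, computing the probability that one given node reaches another is #P-hard.*

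Let $\mathcal E$ be the event that $|\hat q_v(S)-q_v(S)|\le\xi$ for all $v\in V$ and all $S\subseteq V$. With $R$ realizations, Hoeffding's inequality [9] and a union bound give failure probability at most $2n2^ne^{-2R\xi^2}$. For our sample size, $\Pr[\mathcal E]\ge1-\delta$.

## A.2 Proofs for Results in Section 2

**Proof of Lemma 2.1.** We first show that

$$0\le-b'(t)\le\frac1{1+\min\{t,1\}}.\tag{3}$$

If $\rho=0$, then $b$ is constant. Otherwise put $L=\ln(1/\rho)$, $a=Le^{-t}$ and $y=\min\{t,1\}$. Then $-b'(t)=\tau a/(\mu e^a)>0$. Since $L-a=a(e^t-1)\ge ay$,

$$\mu e^a=e^a-e^{-(L-a)}\ge\Big(1+a+\frac{a^2}2\Big)-\Big(1-ay+\frac{a^2y^2}2\Big)\ge a(1+y).$$

This proves Eq. (3), so $t+b(t)$ has derivative at least $\min\{t,1\}/2$. It equals $\tau\le1$ at $t=0$ and exceeds 1 at $t=1$. Hence $t^*\in[0,1)$ exists and is unique, and $t^*=1-b(t^*)\ge1-\tau$.

If $\tau,\mu<1$, then $t^*>0$ and $b$ is strictly decreasing, which gives (1). Integrating the derivative bound over $[t^*-\epsilon,t^*]\subseteq[0,1]$ gives (2). For (3), we have $\rho^{e^{-t^*}}\le\rho^{1/3}<\epsilon$, so $b(t^*)\ge\tau(1-\epsilon)\ge\tau-\epsilon$. □

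**Proof of Lemma 2.2.** We adapt the standard tight example for the greedy algorithm. All edges have probability 1. For a suitably divisible $\Lambda$, arrange $\Lambda$ leaves in $k$ rows and $k+1$ columns. Column $j\le k$ contains $\frac1k(1-\frac1k)^{j-1}\Lambda$ leaves, and the last column contains the rest. Every column is split evenly among the rows.

Add $N$ priority nodes without outgoing edges. For $j\le k$, a node $d_j$ points to column $j$ and to two additional private leaves. For $i\le k$, a node $o_i$ points to row $i$ and, if $i\le T$, to the $i$-th priority node. The set $\{o_1,\dots,o_k\}$ is feasible, so $\mathrm{OPT}\ge\Lambda$.

After $d_1,\dots,d_{j-1}$ are chosen, each row has as many uncovered leaves as column $j$. The greedy algorithm for $f$ therefore picks $d_1,d_2,\dots$ in order.

No node activates more than one priority node, so both algorithms make $T$ picks for $g$. If ties favor the priority nodes themselves, both return $d_1,\dots,d_{k-T}$ and $T$ priority nodes. This set has spread at most $(1-(1-1/k)^{k-T})\Lambda+3k$. Take $\Lambda\ge3k/\omega$. □

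## A.3 Proofs for Results in Section 3

**Proof of Lemma 3.1.** Both $q_v$ and $\varphi_\lambda$ are nonincreasing, and $\varphi_\lambda(q_v(\emptyset))=\varphi_\lambda(1)=0$. So $H_\lambda$ is monotone and vanishes on $\emptyset$.

For submodularity, fix $v$, sets $A\subseteq B$ and a node $u\notin B$. If $q_v(B)=0$, the marginal gain of $u$ at $B$ in the term of $v$ is zero, and there is nothing to prove. Otherwise, put $z_X=q_v(X+u)/q_v(X)$ for $X\in\{A,B\}$. Fact A.1, applied to $A+u$ and $B$, gives $z_A\le z_B$. Substituting $x=q_v(X)y$ yields

$$\varphi_\lambda(q_v(X+u))-\varphi_\lambda(q_v(X))=\int_{z_X}^1\min\{1/y,\;q_v(X)e^\lambda\}\,dy .$$

Both the interval and the integrand are at least as large for $A$ as for $B$. Summing over $v\in P$ proves submodularity.

The inequality $-\ln x\ge1-x$, with $x=e^\lambda q$, shows that $\varphi_\lambda(q)\ge\lambda+1-e^\lambda q$ on all of $[0,1]$. Averaging over $P$ and using $\sum_{v\in P}q_v(O)\le N\rho$ gives $H_\lambda(O)\ge U_\lambda$. Finally, $U_0=\mu$, and $U_\lambda$ is nondecreasing on $[0,L]$ because its derivative is $1-\rho e^\lambda$. □

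**Proof of Lemma 3.2.** The sum $\sum_i\hat F_i(S)$ lies in $[0,r]$ and never decreases. Each long step raises it by more than $2\eta$. So there are at most $r/(2\eta)=4r^2/\zeta^2$ long steps, in addition to the $J$ regular steps.

Now suppose $|O|\le k$ and $F_i(O)=1$ for all $i$. Define

$$w_i=(1-F_i(S)-\beta_j)^+,\qquad \Delta_i(u)=F_i(S+u)-F_i(S),\qquad \Phi=\sum_iw_i^2 .$$

Initially $\Phi=0$, and long steps cannot increase $\Phi$.

Consider a regular step. Monotonicity and submodularity give $\sum_{o\in O}\Delta_i(o)\ge1-F_i(S)$, which is at least $\beta_j$ whenever $w_i>0$. Hence some node $o$ has $\sum_iw_i\Delta_i(o)\ge(\beta_j/k)\sum_iw_i$.

For every node and every $i$, we have $|\hat w_i\hat\Delta_i-w_i\Delta_i|\le3\nu$. The chosen node $u$ therefore satisfies

$$\sum_iw_i\big(\Delta_i(u)-\beta_j/k\big)\ge-6r\nu .$$

Since no long step was available, $0\le\Delta_i(u)\le2\eta+2\nu\le3\eta$.

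As $\beta_{j+1}=\beta_j-\beta_j/k$, the new value of $w_i$ is at most $|w_i-\Delta_i(u)+\beta_j/k|$. The increase in $\Phi$ is thus at most

$$12r\nu+\sum_i\big(\Delta_i(u)-\beta_j/k\big)^2\le12r\nu+3\eta\sum_i\Delta_i(u)+\frac r{k^2}.$$

There are at most $k$ regular steps, and each $F_i$ increases by at most 1 in total. At termination,

$$\Phi\le12rk\nu+3r\eta+r/k\le8r\eta=\zeta^2 .$$

Hence $w_i\le\zeta$ for all $i$, as required. □

**Proof of Lemma 3.3.** Sort the values as $q_1\le\dots\le q_N$ and put $M=\lfloor N\rho^{1-\alpha}\rfloor$. We may assume $M\ge1$. Let $\theta=q_M$. If $\theta\le\rho^\alpha$, the sum is at most $M\theta\le N\rho$.

Otherwise, $\lambda=\ln(1/\theta)/\alpha$ lies in $[0,L]$. Since $\theta=e^{-\alpha\lambda}\ge e^{-\lambda}$, we have $\varphi_\lambda(\theta)=\alpha\lambda$. The function $\varphi_\lambda$ is nonincreasing and $e^\lambda$-Lipschitz, so

$$\varphi_\lambda(q)\le\alpha\lambda+e^\lambda(\theta-q)^+\qquad(0\le q\le1).$$

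Put $Z=\frac1N\sum_i(\theta-q_i)^+$. Averaging the last inequality and using the hypothesis,

$$\alpha(\lambda+1-\rho e^\lambda)\le H_\lambda(S)\le\alpha\lambda+e^\lambda Z .$$

Rearranging and applying the weighted AM–GM inequality [10], we get

$$Z\ge\alpha(e^{-\lambda}-\rho)=\alpha\theta^{1/\alpha}+(1-\alpha)\rho-\rho\ge\theta\rho^{1-\alpha}-\rho .$$

Consequently,

$$\sum_{i\le M}q_i=M\theta-NZ\le\theta\,(M-N\rho^{1-\alpha})+N\rho\le N\rho .\qquad\square$$

**Proof of Theorem 3.4.** The sample size is polynomial. Algorithm 2 is called at most $n$ times, and its step bound uses only the monotonicity and range of the $\hat F_i$. So the running time is always polynomial. For correctness we assume the event $\mathcal E$, which implies $|\hat f-f|\le n\xi$.

*Return in Line 2.* The output is clearly feasible. The number $j=k-\lceil T\rceil$ of greedy picks satisfies $j/k\ge t^*-\epsilon-1/k$. The function $\hat f$ is an average of coverage functions, so Fact A.2 gives

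$$f(S')\ge(\alpha^*-\epsilon-1/k)\,\mathrm{OPT}-2n\xi .$$

This suffices because $2n\xi\le1\le\mathrm{OPT}/k$ and $k\ge2/\epsilon$.

From now on, $1>t^*>1-\tau+\epsilon$. Then $t>0$ and $\tau>\epsilon$, so $\mu=\tau k/N\ge\epsilon/n$. Lemma 2.1(3) gives $\rho\ge\epsilon^3$.

*The balance stage.* The error in $\hat F_0$ is at most $n\xi\le\nu$. For $i\ge1$, the error in $\hat F_i$ is at most $e^{\lambda_i}\xi/U_{\lambda_i}\le\xi/(\rho\mu)\le\nu$. Also $t+12\zeta\le t^*<1$, so $J\le k$, and $k\ge k_0\ge1/\eta$. Thus Lemma 3.2 applies to every call.

For $W=\lfloor\mathrm{OPT}\rfloor$, Lemma 3.1 gives $F_i(S^o)=1$ for all $i$. This guess passes the test in Line 4, since $\nu\le\zeta$. The loop therefore stops at some $W\ge\lfloor\mathrm{OPT}\rfloor$, with a set $S$ such that

$$F_i(S)\ge1-\beta_J-3\zeta\ge\alpha+\zeta\quad\text{for all }i.\tag{4}$$

The second inequality uses $\beta_J\le e^{-t-12\zeta}\le e^{-t}-12\zeta/e\le e^{-t}-4\zeta$.

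*Spread.* By Eq. (4) with $i=0$, and since $\alpha\ge\alpha^*-\epsilon$,

$$f(S')\ge f(S)\ge\alpha\lfloor\mathrm{OPT}\rfloor\ge(\alpha-1/k)\,\mathrm{OPT}\ge(\alpha^*-2\epsilon)\,\mathrm{OPT}.$$

*Threshold.* Let $\lambda\in[0,L]$. Since $L\le3\ln(1/\epsilon)$, some $i\ge1$ has $\lambda\le\lambda_i\le\lambda+\zeta$. Comparing integrands gives $\varphi_\lambda\ge e^{-\zeta}\varphi_{\lambda_i}$. Using Eq. (4), $U_{\lambda_i}\ge U_\lambda$ and $\alpha+\zeta\le1$, we obtain

$$H_\lambda(S)\ge(1-\zeta)(\alpha+\zeta)U_{\lambda_i}\ge\alpha U_\lambda .$$

So Lemma 3.3 applies. If $M\le1$, all priority nodes are seeded and the threshold holds. Otherwise, the $M-1$ smallest true failure probabilities sum to at most $(1-1/M)N\rho\le N\rho-\rho$. Selecting $Q$ by the estimates adds at most $2N\xi\le\rho$ to this sum. Hence

$$\sum_{v\in P}q_v(S')\le\sum_{v\in Q}q_v(S)\le N\rho .$$

*Budget.* We have $|P\setminus Q|\le N(1-\rho^{1-\alpha})+2=kb(t)+2$. By Lemma 3.2, Lemma 2.1(2) and $12\zeta\le\epsilon^2/8$,

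$$|S'|\le\big(t+b(t)+12\zeta\big)k+3+\frac{4r^2}{\zeta^2}\le k-\frac{\epsilon^2k}8+\frac{7r^2}{\zeta^2}\le k .\qquad\square$$

**Proof of Theorem 3.5.** Assume $\mathcal E$. If the condition in Line 2 holds, make one more greedy pick. Then $j/k\ge1-\tau$, and the ratio is at least $\alpha^*-\epsilon-2n\xi\ge\alpha^*-2\epsilon$.

Otherwise $\rho\ge\epsilon^3$. If $k\ge k_0$, run BAC. If $k<k_0$, enumerate the sets $S$ with $|S|\le k$ and $\sum_{v\in P}\hat q_v(S)\le N(\rho+\xi)$, and take one maximizing $\hat f$. Since $S^o$ is a candidate, $f(S)\ge\mathrm{OPT}-2n\xi\ge(1-\epsilon)\mathrm{OPT}$.

Add the priority node with the largest $\hat q_v(S)$. The true failure probabilities of the other priority nodes sum to at most $(N-1)(\rho+2\xi)\le N\rho$. □

## A.4 Proofs for Results in Section 4

**Proof of Theorem 4.1.** Suppose such an algorithm exists. We may assume $\epsilon<1/3$. Put

$$p=\tau/\mu,\qquad t_1=-\ln(1-\alpha^*-\epsilon/2),\qquad\gamma=t_1+b(t_1)-1 .$$

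Since $t_1>t^*$, Lemma 2.1 gives $\gamma>0$. Choose $\kappa>0$ with

$$p(e^{2\kappa}-1)\le\gamma/2,\qquad e^{-1-\gamma/2}+2\kappa<1/e .$$

Fix a positive integer $D$ such that $\tau D$ and $pD$ are integers.

*Construction.* Take an instance from Fact A.3. We may assume that every element lies in some set. We may also assume $K\ge\max\{k_1,D/\kappa\}$, since smaller $K$ can be handled by enumeration. Let $k$ be the least multiple of $D$ with $k\ge K$, and put $T=\tau k$ and $N=pk$.

Fix a rational $L'\in[L,L+\kappa]$, where $L=\ln(1/\rho)$. Duplicate all elements equally often, until the universe size $h$ is at least $2(k+N)/\epsilon$ and $\pi=L'/h\in(0,1)$ satisfies

$$\rho e^{-2\kappa}\le(1-\pi)^h\le\rho .\tag{5}$$

Eq. (5) holds for all $h$ above a constant, so the size remains polynomial.

The graph has one node per set, one node per element, and $N$ priority nodes. Each set points to its elements with probability 1. Each element points to every priority node with probability $\pi$.

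*The output on a YES instance.* By Eq. (5), a cover with $K$ sets is feasible, so $\mathrm{OPT}\ge h$. Suppose the algorithm succeeds and returns $S$. Let $d=|S\cap P|$, and let $ch$ be the number of element nodes that $S$ activates; this number is deterministic. Since $f(S)\le ch+k+N$, we have $c\ge\alpha^*+\epsilon/2$.

Every unseeded priority node fails with probability $(1-\pi)^{ch}\ge\rho^ce^{-2\kappa}$. Feasibility gives $(N-d)\rho^ce^{-2\kappa}\le N\rho$, and hence

$$d/k\ge p\big(1-e^{2\kappa}\rho^{1-c}\big)\ge p\big(1-\rho^{1-c}\big)-\gamma/2 .$$

If $c<1$, put $t=-\ln(1-c)\ge t_1$. Then $d/k\ge b(t)-\gamma/2$ and $t+b(t)\ge1+\gamma$, so

$$(1-c)\,e^{-d/k}\le e^{-1-\gamma/2}.\tag{6}$$

Eq. (6) is trivial if $c=1$.

*Recovering a large cover.* Keep the set seeds of $S$, and replace each element seed by a set containing it. This gives at most $k-d$ sets covering at least $ch$ elements.

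Now add $d$ sets greedily. A full cover with at most $k$ sets exists, so each addition covers at least a $1/k$ fraction of what remains. By Eq. (6), the uncovered fraction becomes at most $e^{-1-\gamma/2}$.

While more than $K$ sets remain, discard one that uniquely covers the fewest elements. Each removal loses at most $h/K$ elements, and there are at most $D$ removals. We end with at most $K$ sets covering a fraction of at least

$$1-e^{-1-\gamma/2}-\kappa>1-1/e+\kappa .$$

Accept exactly when this procedure yields at most $K$ sets covering more than a $1-1/e+\kappa$ fraction. YES instances are accepted with probability at least $2/3$, and NO instances are never accepted. Thus NP = RP. □

**Proof of Lemma 4.2.** Take an instance of Fact A.4 with $n_0$ nodes, $m_0$ edges and terminals $s$ and $z$. Let $x$ be the probability that $s$ reaches $z$. Add a node $s'$ with an edge of probability $1/2$ to $s$, and with edges of probability 1 to more than $n_0/c$ new leaves. Put $P=\{z\}$ and $k=1$.

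Every seed other than $s'$ has spread at most $n_0$. So a successful run returns $\{s'\}$ if and only if this set is feasible, that is, if and only if $x/2\ge T$. Since $x$ is a multiple of $2^{-m_0}$, binary search over $T\in(0,1/2]$ with majority voting computes $x$ in randomized polynomial time. □

**Proof of Theorem 4.3.** Put $s=e^{-t}$ and $\alpha=1-s$. Then

$$\tilde b(t)=\frac\tau\mu\Big(1-\frac\rho{1-\mu\alpha}\Big),\qquad-\tilde b'(t)=\frac{\tau s\rho}{(s+\rho(1-s))^2}.$$

If $s\le1/2$, the last denominator is at least $4s\rho(1-s)\ge2s\rho$. If $s\ge1/2$, it is at least $((1+\rho)/2)^2\ge\rho$. Hence $-\tilde b'(t)\le\max\{1/2,e^{-t}\}$, and Eq. (3) holds for $\tilde b$. Also $\tilde b(0)=\tau$, and $\tilde b$ is positive and, when $\rho>0$, strictly decreasing.

Bernoulli's inequality gives $\rho^\alpha\le1-\mu\alpha$, strictly when $\alpha,\mu\in(0,1)$. So $\tilde b\ge b$, strictly when $t>0$ and $\mu<1$. It follows that all of Lemma 2.1 holds for $\tilde b$ and $\tilde t$, and that $1-\tau<\tilde t<t^*$ when $\tau,\mu<1$.

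*Algorithm.* Run BAC with $\tilde t$ in place of $t^*$, with $F_i=\min\{1,g/T\}$ for all $i\ge1$, and with $M=\lfloor N\rho/(1-\mu\alpha)\rfloor$. These objectives are monotone and submodular, equal 1 at $S^o$, and have estimation error at most $\xi/\mu\le\nu$.

Eq. (4) now gives $g(S)\ge\alpha T$, so the mean failure probability over $P$ is at most $1-\mu\alpha$. The $M$ smallest failure probabilities therefore sum to at most $N\rho$, which replaces Lemma 3.3. Moreover, $|P\setminus Q|\le k\tilde b(t)+2$. The rest of the proof of Theorem 3.4 is unchanged.

*Hardness.* Use the graph from the proof of Theorem 4.1, with all edges into element nodes live. With probability $\mu$, each priority node makes one uniformly random incoming edge live; otherwise it makes none live.

If a fraction $c$ of the elements is active, each unseeded priority node fails with probability $1-\mu c$. A full cover is therefore feasible. Feasibility of the output gives $(N-d)(1-\mu c)\le N\rho$, which for $c<1$ reads $d/k\ge\tilde b(-\ln(1-c))$. With $t_1$ and $\gamma$ defined from $\tilde\alpha$ and $\tilde b$, Eq. (6) follows, and the same recovery procedure completes the proof. □
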